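# Beyond Worms: The Dimension of Stable Vectorizations of the Generalized Rank Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Rank Invariant Landscape (GRIL) vectorizes a 2-parameter persistence module by its generalized ranks over intervals of one simple shape, the worms. We ask how many coordinates are needed when worms are replaced by a richer family of compact intervals in the unit square. We allow any isomorphism-invariant 1-Lipschitz map into a normed space, and require that bi-filtrations whose landscapes over the family differ by $\delta$ be mapped at least $\delta/C$ apart.

For fixed $C\ge2$ and complexes of size polynomial in $1/\delta$ and at least $\delta^{-2}$, the least dimension is $2^{\Theta(1/\delta)}$ for all intervals and $2^{\Theta(1/\sqrt\delta)}$ for convex intervals. It is $(1/k\delta)^{\Theta(k)}$ for intervals with at most $k\le 1/(4\delta)$ minimal points and at most $k$ maximal points. Landscapes attain these bounds, and the lower bounds already hold for $H_0$ of graphs. For an arbitrary family, the logarithm of the least dimension agrees with the metric entropy of the family, up to a factor $O(\log^2(1/\delta))$, a constant change of scale and an additive $O(\log(1/\delta))$. We also show that every such map of polynomial dimension into $\ell_\infty$ underestimates the erosion distance by a factor $\Omega(n/\log n)$ on some graph with at most $n$ simplices.

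## 1 Introduction

A persistence module has to be turned into a vector before most learning methods can use it. Persistence landscapes do this in a stable way, for one parameter (Bubenik, 2015) and for several (Vipond, 2020). Their coordinates record how far a box can grow before the rank over it drops. Xin, Mukherjee, Samaga and Dey (2023) replaced boxes by *worms*, and ranks by the generalized ranks of Kim and Mémoli (2021). Their vectorization, GRIL, satisfies
$$\|\lambda^{M^f}-\lambda^{M^{f'}}\|_\infty\le d_{\mathcal E}(M^f,M^{f'})\le\|f-f'\|_\infty ,$$
where the erosion distance $d_{\mathcal E}$ compares generalized ranks over all intervals.

Worms form a small family, and one would like to close the gap in the first inequality. Adding more shapes does this, at the price of more coordinates. But a vectorization need not list shapes at all. It could combine them nonlinearly, or choose them according to the input, or be a neural network that reads the bi-filtration directly. Can any such method see many shapes with few coordinates?

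Earlier work bounds the cost of particular representations. Clause, Kim and Mémoli (2022) ask for the trade-off between the cost and the discriminating power of a restricted generalized rank invariant, and describe what a restriction loses. Carrière, Kim and Kim (2024) select a small set of intervals by gradient descent. Fang, Mio and Needham (2026) identify landscape distances with erosion distances over cubes and rectangles. Kim, Kim and Lee (2024) show that the generalized persistence diagram can have super-polynomial size, which leaves other encodings open.

There are also obstructions that apply to arbitrary maps. Carrière and Bauer (2018) exclude finite-dimensional bi-Lipschitz embeddings of persistence diagrams by a packing argument over arbitrarily small scales. Majhi, Mitra and Virk (2026a,b) exclude coarse Hilbert embeddings for some classes of modules of unbounded size, and show that modules with bounded presentations have asymptotic dimension linear in the size. We know of no earlier super-polynomial dimension bound for arbitrary stable vectorizations at one scale on inputs of polynomial size.

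We prove such bounds, and they show that listing shapes is close to the best possible method.

- For every family of compact intervals in the unit square, we bound the least dimension from both sides by covering numbers of the family (Theorem 3.3). The logarithms of the two bounds differ by a polylogarithmic factor and a constant change of scale.
- For all intervals, convex intervals, and intervals with $k$ corners, we determine the logarithm of the least dimension up to a constant factor (Theorem 4.1). This is for constant loss and inputs of polynomial size. In this regime, worms can be replaced by all intervals with $k$ corners at polynomial cost exactly when $k$ is bounded.
- On a graph with $n$ simplices, a stable map into $\ell_\infty^D$ may need $D\ge2^{\Omega(n/C)}$ to capture the erosion distance within a factor $C$ (Corollary 4.2).

Several ingredients come from other areas. Our complexes use the parity construction of Cai, Fürer and Immerman (1992), with grades that move continuously. Proposition 3.5 is a signed version of the torus bound of Bollobás, Kindler, Leader and O'Donnell (2008). Saks, Samorodnitsky and Zosin (2004) had earlier used linear algebra on that problem. For general norms we combine Fourier analysis on a quotient, as in Khot and Naor (2006), with the standard use of John's theorem to bound dimension by a spectral gap (see Naor, 2017). Proposition 3.11 adapts a counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler (1997).

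## 2 Background

Homology is taken over a fixed field $\mathbb F$, and logarithms are to base 2. The plane carries the product order and the sup norm. We write $\mathbf 1=(1,1)$, and $\bar p=\mathbf 1-p$ for the reflection of $p$ in the center of the unit square. The bar also applies to sets and to families of sets. The down-set and up-set generated by $I$ are ${\downarrow}I$ and ${\uparrow}I$.

A *bi-filtration* is a finite simplicial complex $X$ with a map $f:X\to\mathbb R^2$ that is monotone under inclusion of simplices. Its *size* is the number of simplices. It is *lower-star* if each simplex takes the coordinatewise maximum of the values of its vertices. We write $X_p=\{\sigma:f(\sigma)\le p\}$, and $M_j^f$ for the module $p\mapsto H_j(X_p)$.

**Definition 2.1 (Interval).** A nonempty set $I\subseteq\mathbb R^2$ is an *interval* if it contains every point lying between two of its points, and any two of its points are joined by a finite sequence in $I$ whose consecutive terms are comparable. Its *thickening* by $t\ge0$ is $I^{+t}=I+[-t,t]^2$.

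**Proposition 2.2.** *For every interval $I$ and $t\ge0$, the set $I^{+t}$ is an interval, and $I^{+t}=({\downarrow}I+t\mathbf 1)\cap({\uparrow}I-t\mathbf 1)$.*

The proof is in Appendix A.

**Definition 2.3 (Generalized rank and erosion distance).** The *generalized rank* $\mathsf{rk}^M(I)$ is the rank of the canonical map $\varprojlim M|_I\to\varinjlim M|_I$. The *erosion distance* $d_{\mathcal E}(M,M')$ is the infimum of the $\varepsilon\ge0$ such that, for all intervals $I$,
$$\mathsf{rk}^M(I)\ge\mathsf{rk}^{M'}(I^{+\varepsilon})\quad\text{and}\quad\mathsf{rk}^{M'}(I)\ge\mathsf{rk}^{M}(I^{+\varepsilon}).$$

We use two known facts (Kim and Mémoli, 2021; Clause et al., 2022; Xin et al., 2023). Generalized ranks do not increase when the interval grows. For bi-filtrations $f,f'$ of one complex, $d_{\mathcal E}(M_j^f,M_j^{f'})\le\|f-f'\|_\infty$.

A *shape* is a compact interval contained in $[0,1]^2$. For a nonempty family $\mathcal S$ of shapes, the *covering number* $N(\mathcal S,\eta)$ is the least size of a subfamily that has a member within Hausdorff distance $\eta$ of each member of $\mathcal S$. Its logarithm is the *metric entropy*.

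The *height* of a compact interval $I$ over a point $a$ is
$$h_I(a)=\max_{p\in I}\min(p_1-a_1,\;p_2-a_2).$$
This function is 1-Lipschitz in $a$, and
$$a\in{\downarrow}I\iff h_I(a)\ge0,\qquad h_{I^{+t}}(a+x\mathbf 1)=h_I(a)+t-x. \tag{1}$$
For a finite set $A$ we put $h_I(A)=\max_{a\in A}h_I(a)$.

**Overview.** We build a complex whose bi-filtrations are parametrized by a torus with $K$ circle factors. A half-turn in two factors gives an isomorphic bi-filtration. A half-turn in one factor changes the generalized rank over some shape. Each coordinate of a vectorization that tries to detect this change must therefore reverse its sign along many paths. We show that it is then close to zero on all but an exponentially small part of the torus. The remaining task is to make $K$ as large as the family of shapes permits.

## 3 Dimension of Stable Vectorizations

**Definition 3.1 (Landscape over a family).** For a shape $I$ and an integer $r\ge1$, put
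$$\lambda_j^f(I,r)=\sup\{t\ge0:\mathsf{rk}^{M_j^f}(I^{+t})\ge r\},\qquad\sup\emptyset=0.$$
For a family $\mathcal S$ of shapes, put
$$d_{\mathcal S}(f,f')=\sup\big\{|\lambda_j^f(I,r)-\lambda_j^{f'}(I,r)|: I\in\mathcal S,\ r\ge1,\ j\in\{0,1\}\big\}.$$

These values are finite, because $M_j^f$ vanishes far to the lower left. Definition 2.3 gives
$$|\lambda_j^f(I,r)-\lambda_j^{f'}(I,r)|\le d_{\mathcal E}(M_j^f,M_j^{f'}). \tag{2}$$

A worm is a segment of slope $-1$ thickened by a positive amount. GRIL grows a worm by dilation. We grow shapes by thickening, which makes sense for every family and takes worms to worms.

**Definition 3.2 (Stable vectorization).** A *stable vectorization* is a map $\Phi$ from the bi-filtrations of size at most $n$ to a real normed space of dimension $D\ge1$, such that:

- **(S1)** $\Phi(f)=\Phi(f')$ whenever a simplicial isomorphism carries $f$ to $f'$;
- **(S2)** $\|\Phi(f)-\Phi(f')\|\le\|f-f'\|_\infty$ for bi-filtrations of the same complex.

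It *resolves $\mathcal S$ at scale $\delta$ with loss $C$* if
$$d_{\mathcal S}(f,f')\ge\delta\ \Longrightarrow\ \|\Phi(f)-\Phi(f')\|\ge\delta/C .$$
We write $D(\mathcal S,\delta,C,n)$ for the least dimension of such a map, over all norms.

The map need not be linear or computable, and it need not factor through homology. After normalization, the definition covers every Lipschitz function of the persistence modules and every Lipschitz graph neural network. Condition (S1) cannot be dropped, since on a fixed complex $f$ itself is a vector in $\ell_\infty^{2n}$.

**Theorem 3.3.** *Let $\mathcal S$ be a nonempty family of shapes. Let $0<\delta\le1/100$, $C\ge2$ and $n\ge\delta^{-2}$. Then*
$$\frac{\log N(\mathcal S,5\delta)}{6400\,C^2\log^2(1/\delta)}-3\ \le\ \log D(\mathcal S,\delta,C,n)\ \le\ \log N(\mathcal S,\delta/4)+\log(2n).$$

In particular, for fixed $C$ and $n=\lceil\delta^{-2}\rceil$, a family can be resolved in dimension quasi-polynomial in $1/\delta$ if and only if its covering numbers are quasi-polynomial. The rest of this section proves the theorem.

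### 3.1 Landscapes on a net

**Proposition 3.4.** *A stable vectorization into $\ell_\infty^D$, with $D=2nN(\mathcal S,\delta/4)$, resolves $\mathcal S$ at scale $\delta$ with loss $2$.*

*Proof.* Let $\mathcal N\subseteq\mathcal S$ be a smallest $\delta/4$-net. Let $\Phi(f)$ list the values $\lambda_j^f(J,r)$ for $J\in\mathcal N$, $r\le n$ and $j\in\{0,1\}$. Values with $r>n$ vanish. Condition (S1) is clear, and (S2) follows from (2).

If $I\subseteq J^{+\eta}$, then $I^{+t}\subseteq J^{+(t+\eta)}$, so $\lambda_j^f(I,r)\ge\lambda_j^f(J,r)-\eta$. Thus landscapes are 1-Lipschitz in the shape. It follows that $\|\Phi(f)-\Phi(f')\|_\infty\ge d_{\mathcal S}(f,f')-\delta/2$. ∎

### 3.2 Odd functions on a torus

Two points of $\mathbb Z_{2L}^K$ are *neighbors* if they differ by $0$ or $\pm1$ in every coordinate. The *half-turn* $\sigma_i$ adds $L$ to the $i$th coordinate.

**Proposition 3.5.** *Let $L\ge2$, and let $U\subseteq\mathbb Z_{2L}^K$ be invariant under all half-turns. Suppose that a function $\chi:U\to\{\pm1\}$ agrees on neighbors and satisfies $\chi(\sigma_ix)=-\chi(x)$ for all $i$. Then $U$ has density at most $(1-1/L)^K$.*

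*Proof.* Let $V^+$ and $V^-$ be the spaces of real functions on the torus with $u\circ\sigma_i=u$ for all $i$, and with $u\circ\sigma_i=-u$ for all $i$, respectively. Put
$$\partial_iu(x)=u(x+e_i)-u(x),\qquad\partial=\partial_1\cdots\partial_K .$$
Each $\partial_i$ preserves both spaces.

If $u\in V^-$ and $\partial_iu=0$, then $u=u\circ\sigma_i=-u$. So $\partial$ is injective on $V^-$. The space $V^+$ is the $K$th tensor power of the space of functions on $\mathbb Z_L$. So $\partial$ has rank $(L-1)^K$ on $V^+$.

Let $W\subseteq V^+$ consist of the functions supported in $U$. Its dimension is $|U|/2^K$. For $u\in W$, the product $\chi u$, extended by zero, lies in $V^-$. The value $\partial u(x)$ depends only on the restriction of $u$ to $x+\{0,1\}^K$. The points of this cube are pairwise neighbors, so $\chi$ is constant on those that lie in $U$. Therefore
$$\partial(\chi u)(x)=\pm\,\partial u(x)\quad\text{for every }x.$$
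If $\partial u=0$, then $\partial(\chi u)=0$, and hence $u=0$. Thus $\partial$ is injective on $W$, and $|U|/2^K\le(L-1)^K$. ∎

Let $Q$ be the boundary of the square $[-\delta,\delta]^2$. We write $z\in Q^K$ as $(z_1,\dots,z_K)$, with $z_i=(z_i^0,z_i^1)$. Here $\sigma_i$ denotes the map that replaces $z_i$ by $-z_i$.

**Definition 3.6 (Twisted family).** A *twisted family* is a family of bi-filtrations $(f_z)_{z\in Q^K}$ of one complex such that $\|f_z-f_{z'}\|_\infty\le\|z-z'\|_\infty$, and $f_{\sigma_i\sigma_jz}$ is isomorphic to $f_z$ for all $i,j$. We call $f_z$ and $f_{\sigma_1z}$ *twins*.

**Proposition 3.7.** *Let $C\ge1$. Suppose that $\Phi$ maps a twisted family to a normed space of dimension $D$, satisfies (S1) and (S2) on it, and sends every pair of twins at least $\delta/C$ apart. Then*
$$\log D\ge\frac{K}{100C^2}-2 .$$
*If the space is $\ell_\infty^D$, then $\log D\ge K/(8C)$.*

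*Proof.* Let $R$ be a positive integer, and put $\eta=\delta/R$. The points of $Q$ with coordinates in $\eta\mathbb Z$ form a cycle of length $8R$. Consecutive points are at distance $\eta$, and negation is a shift by $4R$. This identifies $\mathbb Z_{8R}^K$ with a subset of $Q^K$, and the two meanings of $\sigma_i$ agree.

On this torus define $g(z)=\Phi(f_z)-\Phi(f_{\sigma_1z})$. By (S1), (S2) and the separation hypothesis,
$$g(\sigma_iz)=-g(z),\qquad\|g(z)-g(z')\|\le2\eta\ \text{ for neighbors},\qquad\|g(z)\|\ge R\eta/C. \tag{3}$$

*The sup norm.* Take $R=\lfloor C\rfloor+1\le2C$. By (3), the $D$ sets $U_j=\{z:|g_j(z)|>\eta\}$ cover the torus. Two neighbors in $U_j$ give $g_j$ the same sign, since otherwise their values would differ by more than $2\eta$. Proposition 3.5, with $L=4R$, bounds the density of $U_j$ by
$$\Big(1-\frac1{4R}\Big)^K\le2^{-K/(8C)}.$$
Hence $D\ge2^{K/(8C)}$.

*An arbitrary norm.* Take $R=\lceil4C\rceil\le5C$, so that $\|g\|\ge4\eta$ everywhere. Let $T$ be the $K$th tensor power of the operator
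$$u(x)\mapsto\tfrac14\big(u(x-1)+2u(x)+u(x+1)\big)$$
on $\mathbb Z_{8R}$. Since $T$ averages over neighbors, $\|Tg-g\|\le2\eta$. Thus $\|g\|\le2\|Tg\|$ everywhere.

The one-dimensional operator has eigenvalue $\cos^2(\pi\nu/8R)$ at frequency $\nu$. By the first identity in (3), every frequency occurring in $g$ is odd in all $K$ coordinates. The corresponding eigenvalue of $T$ lies between $0$ and $\cos^{2K}(\pi/8R)$.

John's theorem (1948) gives a Euclidean norm with $|v|\le\|v\|\le\sqrt D\,|v|$. Averaging over the torus and using Parseval's identity,
$$\mathbb E|g|^2\le4\,\mathbb E\|Tg\|^2\le4D\,\mathbb E|Tg|^2\le4D\cos^{4K}(\pi/8R)\,\mathbb E|g|^2 .$$
Since $g\ne0$ and $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we obtain
$$4D\ge\exp\big(\pi^2K/32R^2\big)\ge2^{K/(100C^2)}.\qquad∎$$

**Remark 3.8.** In the sup norm the proof gives more. Any $\Phi$ satisfying (S1) and (S2) separates at most a fraction $D\,2^{-K/(8C)}$ of the twins on the discrete torus by $\delta/C$. So the obstruction holds on average, even if $\Phi$ is fitted to this distribution.

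### 3.3 Twisted families from switches

**Definition 3.9 (Switches).** A *switch* is a pair $(A^0,A^1)$ of nonempty finite subsets of the plane. A family of shapes *operates* the switches $(A_i^0,A_i^1)_{i\le K}$ *at scale $\delta$* if, for every $\omega\in\{0,1\}^K$, it has a member $I$ with
$$-\delta\le h_I(A_i^{\omega_i})\le0\quad\text{and}\quad h_I(A_i^{1-\omega_i})\le-2\delta\qquad\text{for all }i.$$
The *total size* of the switches is $m=\sum_{i,s}|A_i^s|$.

**Proposition 3.10.** *Let $K\ge2$ and $0<\delta\le1$. Suppose that $\mathcal S$ or $\bar{\mathcal S}$ operates $K$ switches of total size $m$ at scale $\delta$. Then there is a twisted family of lower-star bi-filtrations, indexed by $Q^K$, in which all twins satisfy $d_{\mathcal S}\ge\delta$.*

1. *If $\mathcal S$ operates the switches, the complex is a graph of size at most $13m$, and the twins differ by $\delta$ in degree $0$.*
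2. *If $\bar{\mathcal S}$ operates them, the complex has dimension $2$ and size at most $40m$, and the twins differ by $\delta$ in degree $1$.*

*Proof.* **The frame.** Both complexes are built on one multigraph. It has vertices $v(i,b)$, for $i\in\mathbb Z_K$ and $b\in\mathbb Z_2$. For each $c\in\mathbb Z_2$ it has an edge $e(i,c,b)$ from $v(i,b)$ to $v(i+1,b+c)$. We use two properties.

- **(F1)** For any $c_1,\dots,c_K$, the $2K$ edges $e(i,c_i,b)$ pass through all vertices. They form two disjoint cycles if $\sum c_i$ is even, and one cycle if it is odd.
- **(F2)** For each $i$, an automorphism exchanges $v(i+1,0)$ with $v(i+1,1)$. It sends $e(i,c,b)$ to $e(i,c+1,b)$ and $e(i+1,c,b)$ to $e(i+1,c+1,b+1)$, and it fixes everything else.

For each $s\in\{0,1\}$ and $a\in A_i^s$, give the edge $e(i,c,b)$ a *label* $(s,a)$, with *position*
$$\gamma=a+(-1)^cz_i^s\,\mathbf 1 .$$
There are $4m$ labels in all. Positions are 1-Lipschitz in $z$. Replacing $c$ by $c+1$ has the same effect on them as negating $z_i$. So the automorphism in (F2) carries the positions for $z$ to those for $\sigma_i\sigma_{i+1}z$.

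Below we replace each frame edge by a piece that depends only on $i$. The grades in the piece will be 1-Lipschitz functions of the positions of its labels. The result is then a twisted family, because the maps $\sigma_i\sigma_{i+1}$ generate all the $\sigma_i\sigma_j$. Fix a point $o\le-\mathbf 1$ that lies below all possible positions and their reflections.

**Choosing a shape.** Fix $z\in Q^K$. For each $i$, choose $\omega_i$ with $|z_i^{\omega_i}|=\delta$, and let $c_i$ satisfy $(-1)^{c_i}z_i^{\omega_i}=-\delta$. Let $I$ be the shape that Definition 3.9 provides for $\omega$, and let $0<t<\delta$. By (1), a label of $e(i,c,b)$ has
$$h_{I^{+t}}(\gamma)=h_I(a)+t-(-1)^cz_i^s .$$
We claim:

> $(\ast)$ If $c=c_i$, this height is positive for some label of $e(i,c,b)$. If $c\ne c_i$, it is negative for all of them.

For $c=c_i$, take $s=\omega_i$ and a point $a$ with $h_I(a)\ge-\delta$. The height is then at least $t$. For $c\ne c_i$, it is at most $0+t-\delta$ when $s=\omega_i$, and at most $-2\delta+t+\delta$ otherwise. This proves $(\ast)$. The same $\omega$ and $I$ serve for $\sigma_1z$, with $c_1$ replaced by $c_1+1$.

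**Case 1: $I\in\mathcal S$.** Replace each frame edge by parallel paths of length two, one for each label. Frame vertices get grade $o$, and the middle vertex of a path gets the position of its label. The graph has size $2K+12m\le13m$.

Let $V$ be the set of frame vertices. For $p\ge o$, the space $H_0(X_p)$ is the quotient of $\mathbb F^V$ by the relations $u=v$, one for each path from $u$ to $v$ with $\gamma\le p$. For an interval $J\subseteq{\uparrow}o$, the colimit over $J$ is therefore the quotient of $\mathbb F^V$ by the relations with $\gamma\in{\downarrow}J$. Each frame vertex gives an element of the limit, so the limit maps onto the colimit.

Thus the generalized rank over $J$ counts the components of the frame after we keep only the edges having a label with $\gamma\in{\downarrow}J$. For $J=I^{+t}$, these are exactly the edges $e(i,c_i,b)$, by $(\ast)$. By (F1), the rank is $2$ or $1$ according to the parity of $\sum c_i$.

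**Case 2: $\bar I\in\mathcal S$.** Subdivide each frame edge into a path with one *link* for each label, in an order that depends only on $i$. Call this graph $\Gamma$. Replace each link $uv$ by two triangles $uxy$ and $vxy$, where $x$ and $y$ are new vertices. The vertices of $\Gamma$ get grade $o$. Writing $\theta=\bar\gamma$ for the reflected position of the link's label, give $x$ the grade $(\theta_1,o_2)$ and $y$ the grade $(o_1,\theta_2)$. The graph $\Gamma$ has at most $4m$ vertices, and each link is replaced by nine further simplices. So the size is at most $40m$.

Call a link *cut at $p\ge o$* if $p_1<\theta_1$ and $p_2<\theta_2$. A cut link contributes only its two endpoints to $X_p$. Any other link contributes a path or a disc joining them. Let $\Gamma_p$ be $\Gamma$ with the cut links deleted. Collapsing each edge $xy$ to the midpoint of its link gives homotopy equivalences $X_p\to\Gamma_p$ that commute with inclusions. So, on ${\uparrow}o$, the module $M_1^{f_z}$ is the system of subspaces $Z_1(\Gamma_p)$ of the cycle space $Z_1(\Gamma)$.

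The limit over an interval $J\subseteq{\uparrow}o$ is the intersection of these subspaces. It maps injectively to the colimit, because its inclusion in $Z_1(\Gamma)$ factors through the colimit. The generalized rank is therefore the first Betti number of $\bigcap_{p\in J}\Gamma_p$.

Take $J=\bar I^{+t}$, whose reflection is $I^{+t}$. A link is cut at some point of $J$ exactly when $h_{I^{+t}}(\gamma)>0$. By $(\ast)$, the frame edges that remain intact are exactly the $e(i,c_i+1,b)$. The remaining pieces of the other edges lie on no cycle. By (F1), the rank is $2$ or $1$ according to the parity of $\sum(c_i+1)$.

**Comparing twins.** In both cases the twins have opposite parities. One twin has rank $2$ for all $0<t<\delta$, and the other has rank $1$. At the chosen shape of $\mathcal S$ and $r=2$, the first has landscape value at least $\delta$. By monotonicity, the second has value $0$. ∎

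### 3.4 Switches from metric entropy

Let $H$ be a set of integer vectors of length $d$. A *cube in $H$* consists of a set of coordinates and, for each such coordinate $j$, integers $\alpha_j,\beta_j$ with $\beta_j\ge\alpha_j+2$. We require that every choice of one of the two values in each of these coordinates be realized by a member of $H$. The *dimension* of the cube is the number of its coordinates. Call $H$ *separated* if any two distinct members differ by at least $2$ in some coordinate.

**Proposition 3.11.** *Let $H\subseteq\Lambda^d$ be nonempty and separated, where $\Lambda$ is a set of $q$ integers. For every $B\ge2dq^2$, there is a cube in $H$ of dimension at least $\log|H|/\log^2B-1$.*

The proof is in Appendix B.

*Proof of Theorem 3.3.* The upper bound is Proposition 3.4. We prove the lower bound.

Put $a_j=(j\delta,1-j\delta)$ for integers $0\le j\le1/\delta$. Give each shape $I$ the *code* $(\lceil h_I(a_j)/\delta\rceil)_j$. These heights lie in $[-1,1/2]$. So codes have length $d\le2/\delta$, and their entries come from a set of $q\le2/\delta$ integers. We may take $B=\delta^{-4}$.

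Choose a maximal separated set $H$ of codes of members of $\mathcal S$, and a maximal separated set $H'$ of codes of members of $\bar{\mathcal S}$. Assign to each $I\in\mathcal S$ a member of $H$ within sup distance $1$ of its code, and a member of $H'$ within sup distance $1$ of the code of $\bar I$.

Suppose that $I$ and $J$ receive the same pair. Then $|h_I-h_J|\le3\delta$ at each $a_j$. By the Lipschitz property, $|h_I-h_J|\le5\delta$ on the whole antidiagonal of the unit square. Every point of the square is a translate along $\mathbf 1$ of a point of the antidiagonal, so by (1) the same bound holds on the square. This gives $I\subseteq{\downarrow}J+5\delta\mathbf 1$. The reflected shapes give $I\subseteq{\uparrow}J-5\delta\mathbf 1$. By Proposition 2.2 and symmetry, $I$ and $J$ are within Hausdorff distance $5\delta$. Hence
$$N(\mathcal S,5\delta)\le|H|\,|H'| .$$

Apply Proposition 3.11 to the larger of $H$ and $H'$. It gives a cube of dimension
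$$v\ge\frac{\log N(\mathcal S,5\delta)}{32\log^2(1/\delta)}-1 .$$
For each coordinate $j$ of the cube, put $b_j=a_j+\beta_j\delta\mathbf 1$. If the code of a shape $I$ has $j$th entry $\beta_j$, then $-\delta<h_I(b_j)\le0$. If the entry is $\alpha_j$, then $h_I(b_j)\le-2\delta$.

Pair up the points $b_j$, and regard each pair as a switch made of two singletons. Then $\mathcal S$ or $\bar{\mathcal S}$ operates $K$ switches, where
$$K=\lfloor v/2\rfloor\ge\frac{\log N(\mathcal S,5\delta)}{64\log^2(1/\delta)}-1 .$$
If $K\le1$, the claimed lower bound is negative and there is nothing to prove. Otherwise the total size is $m\le2/\delta$, so $40m\le\delta^{-2}\le n$. Propositions 3.10 and 3.7 give $\log D\ge K/(100C^2)-2$, which implies the claim. ∎

## 4 Three Families of Shapes

Worms have four real parameters: the center, the length and the width. Proposition 3.4 therefore resolves the worms in the unit square in dimension $O(n\delta^{-4})$. We now consider three larger families:

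- $\mathcal S_{\rm all}$, the family of all shapes;
- $\mathcal S_{\rm conv}$, the shapes that are convex subsets of the plane, as worms are;
- $\mathcal S_k$, the shapes with $k$ *corners*, meaning at most $k$ minimal and at most $k$ maximal points.

For these families we can find switches directly and remove the logarithmic gap.

**Theorem 4.1.** *Fix $C\ge2$ and $\kappa\ge2$. For all sufficiently small $\delta$, all integers $n$ with $\delta^{-2}\le n\le\delta^{-\kappa}$, and all integers $1\le k\le1/(4\delta)$,*
$$\begin{aligned}
\log D(\mathcal S_{\rm all},\delta,C,n)&=\Theta(1/\delta),\\
\log D(\mathcal S_{\rm conv},\delta,C,n)&=\Theta(1/\sqrt\delta),\\
\log D(\mathcal S_k,\delta,C,n)&=\Theta\big(k\log(1/k\delta)\big).
\end{aligned}$$
*The constants depend only on $C$ and $\kappa$. The upper bounds are attained by landscapes in the sup norm. The lower bounds hold in every norm, and use only $H_0$ of lower-star bi-filtrations of a single graph.*

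*Proof.* Put $x=\log(1/k\delta)\ge2$, and note that
$$\log(1/\delta)=\log k+x\le2kx. \tag{4}$$

**Upper bounds.** By Proposition 3.4, it suffices to bound the covering numbers. The term $\log(2n)=O(\log(1/\delta))$ is absorbed, using (4) for $\mathcal S_k$.

Take a uniform $\mu\times\mu$ grid on the unit square with $\mu=\lceil4/\delta\rceil+1\le5/\delta$. Round the points of a shape upward to the grid, and record the maximal rounded points. Also round them downward, and record the minimal rounded points. By Proposition 2.2, two shapes with the same two records are within Hausdorff distance $\delta/4$.

Each record is an antichain, and the grid has $\binom\mu j^2$ antichains of size $j$. For a shape in $\mathcal S_k$, both records have size at most $k$. Therefore
$$N(\mathcal S_{\rm all},\delta/4)\le16^\mu,\qquad N(\mathcal S_k,\delta/4)\le\Big(\sum_{j\le k}\binom\mu j\Big)^4\le\Big(\frac{5e}{k\delta}\Big)^{4k}.$$

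Bronshtein (1976) proved that the nonempty compact convex subsets of the unit square are covered by $2^{O(\eta^{-1/2})}$ Hausdorff balls of radius $\eta$. Take $\eta=\delta/8$, and choose a member of $\mathcal S_{\rm conv}$ in each ball that contains one. This gives $\log N(\mathcal S_{\rm conv},\delta/4)=O(\delta^{-1/2})$.

**Lower bound for $\mathcal S_k$.** Put $p_j=(2j\delta,1-2j\delta)$ for $1\le j\le1/(2\delta)$. For a nonempty set $J$ of indices, let $I_J$ be the union of the rectangles $[0,p_j]$ with $j\in J$. This is a shape with one minimal point and $|J|$ maximal points, and
$$h_{I_J}(p_l)=-2\delta\min_{j\in J}|j-l|. \tag{5}$$

Let $w=\lfloor x\rfloor-1$, so that $w\ge x/3$ and $k2^w\le1/(2\delta)$. Form $k$ disjoint blocks of $2^w$ points $p_j$. Within each block, name the points by the binary strings of length $w$. For each block and each digit position, define a switch whose side $A^s$ consists of the points of that block having digit $s$ in that position. There are $K=kw$ switches.

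A vector $\omega\in\{0,1\}^K$ names one point in each block. Let $J$ be the set of their indices, so that $I_J\in\mathcal S_k$. In every switch, the side selected by $\omega$ contains a named point and the other side contains none. By (5), the two heights are $0$ and at most $-2\delta$. So $\mathcal S_k$ operates the switches.

The total size is $m=kw2^w\le\log(1/\delta)/(2\delta)$, and $13m\le\delta^{-2}$ for small $\delta$. Propositions 3.10(1) and 3.7 give
$$\log D\ge\frac{kx}{300C^2}-2 .$$
By (4), $kx\to\infty$ as $\delta\to0$, uniformly in $k$. So $K\ge2$ and the additive constant is absorbed for small $\delta$.

**Lower bound for $\mathcal S_{\rm all}$.** Take $k=\lfloor1/(4\delta)\rfloor$ and use $\mathcal S_k\subseteq\mathcal S_{\rm all}$.

**Lower bound for $\mathcal S_{\rm conv}$.** Put $\Delta=\sqrt{6\delta}$ and $K=\lfloor1/(2\Delta)\rfloor$. For $1\le j\le2K$, let $\xi_j=j\Delta$ and $q_j=(\xi_j,1-\xi_j^2)$. For a nonempty set $J$ of indices, let $I_J$ now be the convex hull of the rectangles $[0,q_j]$ with $j\in J$. It is compact and downward closed within the positive quadrant, so it belongs to $\mathcal S_{\rm conv}$.

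The increasing linear function $\varphi_l(p)=2\xi_lp_1+p_2$ satisfies
$$\varphi_l(q_j)=\varphi_l(q_l)-(\xi_j-\xi_l)^2 .$$
Its maximum on ${\downarrow}I_J$ is attained at some $q_j$ with $j\in J$. The point $q_l+h_{I_J}(q_l)\mathbf 1$ lies in ${\downarrow}I_J$, so
$$(1+2\xi_l)\,h_{I_J}(q_l)\le-\min_{j\in J}(\xi_j-\xi_l)^2 .$$
Hence $h_{I_J}(q_l)=0$ for $l\in J$, and $h_{I_J}(q_l)\le-\Delta^2/3=-2\delta$ for $l\notin J$.

Thus $\mathcal S_{\rm conv}$ operates the $K$ switches $(\{q_{2i-1}\},\{q_{2i}\})$. The resulting graph has size at most $26K\le n$. Propositions 3.10(1) and 3.7 give $\log D=\Omega(\delta^{-1/2})$. ∎

In the regime of Theorem 4.1, the dimension needed for $\mathcal S_k$ is polynomial in $1/\delta$ if and only if $k$ stays bounded. Our last result concerns the gap in the inequality with which we began.

**Corollary 4.2.** *For every $n\ge52$ there is a graph $X$ of size at most $n$ with the following property. Let $\Phi$ map the lower-star bi-filtrations of $X$ to a normed space of dimension $D$. Suppose that it satisfies (S1) and (S2), and that for some $C\ge1$ and all $f,f'$,*
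$$d_{\mathcal E}(M_0^f,M_0^{f'})\le C\,\|\Phi(f)-\Phi(f')\| .$$
*Then $\log D\ge\lfloor n/26\rfloor/(100C^2)-2$. In the sup norm, $\log D\ge\lfloor n/26\rfloor/(8C)$.*

*In particular, if $D=n^{O(1)}$, then $C=\Omega(\sqrt{n/\log n})$ in every norm, and $C=\Omega(n/\log n)$ in the sup norm.*

*Proof.* Put $K=\lfloor n/26\rfloor$ and $\delta=1/(4K)$. By (5), $\mathcal S_{\rm all}$ operates the $K$ switches $(\{p_{2i-1}\},\{p_{2i}\})$. Proposition 3.10(1) gives a twisted family on a graph of size at most $26K$. By (2), the $H_0$ modules of twins are at erosion distance at least $\delta$. Apply Proposition 3.7. ∎

## 5 Conclusion

GRIL spends its coordinates on a list of shapes. For all intervals, convex intervals and intervals with $k$ corners, this method is optimal among all stable vectorizations up to a constant power of the dimension, at constant loss and polynomial input size. For an arbitrary family, it is optimal up to a polylogarithmic factor in the exponent and a constant change of scale. In particular, neither a better choice of shapes nor a learned Lipschitz architecture can capture the erosion distance within a constant factor in polynomial dimension.

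We have not shown that the factor $\log^2(1/\delta)$ in Theorem 3.3 is necessary, and we have not determined the optimal dependence on $C$. The lower bounds use specially constructed bi-filtrations, so they leave room for much smaller vectorizations on restricted classes of data. They also do not bound the running time of kernel methods whose feature vectors are never written down.

## Appendix A Thickenings of intervals

*Proof of Proposition 2.2.* The inclusion of $I^{+t}$ in the right-hand side is immediate. Conversely, let $x$ belong to the right-hand side, and put $b=x-t\mathbf 1$ and $u=x+t\mathbf 1$. There are $p,q\in I$ with $p\le u$ and $q\ge b$. Suppose, for a contradiction, that $I$ misses the square $[b,u]$.

No point $p'\in I\cap{\downarrow}u$ lies below a point of $I\cap{\uparrow}b$. Otherwise the coordinatewise maximum of $p'$ and $b$ would lie in both $I$ and $[b,u]$. In particular $p\not\le q$, and after exchanging the axes if necessary we have $b_1\le q_1<p_1\le u_1$. Since $p$ and $q$ are outside the square, $p_2<b_2$ and $q_2>u_2$.

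Join $p$ to $q$ by a sequence in $I$ with comparable consecutive terms. The rectangles spanned by consecutive terms lie in $I$, so some $y\in I$ has $y_2=x_2$. This point is outside the square. If $y_1<b_1$, then $y\le u$ and $y\le q$. If $y_1>u_1$, then $y\ge b$ and $p\le y$. Both contradict the previous paragraph, and the formula follows.

As the intersection of a down-set and an up-set, $I^{+t}$ contains every point between two of its points. Each of its points lies in a square $p+[-t,t]^2$ with $p\in I$, and is joined to $p$ through the top corner of that square. So $I^{+t}$ is an interval. ∎

## Appendix B Cubes in separated sets

*Proof of Proposition 3.11.* Let $P\le dq^2/2$ be the number of triples $(j,\alpha,\beta)$ with $\alpha,\beta\in\Lambda$ and $\beta\ge\alpha+2$. Then $B\ge3P$ and $B\ge P+1$.

We show by induction on $\ell$ that a separated set with at least $B^\ell$ members contains at least $2^\ell$ cubes. For $\ell=0$ there is the cube with no coordinates.

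Let $\ell\ge1$. Form $\lfloor|H|/2\rfloor\ge|H|/3$ disjoint pairs of members of $H$. For each pair, choose a triple $(j,\alpha,\beta)$ such that its members have $j$th entries $\alpha$ and $\beta$. Some triple is chosen at least $|H|/(3P)\ge B^{\ell-1}$ times. Let $H_\alpha$ and $H_\beta$ consist of the members of $H$ with $j$th entry $\alpha$ and $\beta$, respectively. By induction, each contains at least $2^{\ell-1}$ cubes. None of these cubes uses coordinate $j$, which is constant on both sets.

A cube in either set is a cube in $H$. A cube in both yields a further cube in $H$, obtained by adjoining $(j,\alpha,\beta)$. So the number of cubes in $H$ is at least the sum of the numbers for $H_\alpha$ and $H_\beta$. This completes the induction.

Now take $\ell=\lfloor\log|H|/\log B\rfloor$, and let $v$ be the largest dimension of a cube in $H$. Each cube is a set of at most $v$ triples, so $2^\ell\le(P+1)^v\le B^v$. Therefore
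$$v\ge\frac{\ell}{\log B}\ge\frac{\log|H|}{\log^2B}-1.\qquad∎$$
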